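# Policy Search in Smooth Deterministic Infinite Horizon Problems versus Hölder Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a deterministic discounted problem with $m$ state variables and $k$ policy parameters, both ranging over tori. Let $\beta$ be the discount factor, and let the dynamics expand distances by at most $L>1/\beta$. The total cost is Hölder continuous in the parameters with exponent $\alpha=\log_L(1/\beta)$, so $O(\varepsilon^{-k/\alpha})$ evaluations find an $\varepsilon$-optimal policy. We show that the exponent $k/\alpha$ is optimal in the worst case if the data are only $C^1$ or if $k<m$. For $C^2$ data with $\alpha<1/2$ and $k\ge m+1/(1-2\alpha)$, the optimal exponent drops to $(k+m-1)/(2\alpha)$. Pure random search attains it, and further smoothness does not improve it. The reason is a lower bound on the volume of near-optimal sets that holds in every such system. When trajectories are observed as well as total costs, we find the optimal exponent for all $k$, $m$ and every integer order of smoothness.

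**Key Words and Phrases** infinite horizon optimization, global optimization, Hölder continuous functions, policy search, random search

## 1 Introduction

We ask whether an infinite horizon problem with smooth, finite-dimensional data is as hard as the Hölder global optimization problem that it generates.

Kiatsupaibul and Smith [4] encode a sequence of decisions in the base-3 digits of a real parameter. The discounted cost then becomes a Hölder function, to which global optimization methods apply (see also [5]). Conversely, they turn any Hölder function into a discounted cost, using period costs that depend on the whole history. This converse says nothing about stationary problems with a few state variables, although their replacement example shows that stationary problems can have irregular objectives too.

The same issue arises in policy search, which has been treated by global optimization in [3]. Parmas et al. [7] observed that chaotic dynamics make the objective very rough. Wang, Herbert and Gao [9] proved a Hölder bound with exponent $\log(1/\beta)$ divided by the largest Lyapunov exponent. Such a bound gives an algorithm that uses $O(\varepsilon^{-k/\alpha})$ evaluations. We know of no earlier work that decides whether this exponent is necessary.

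The table gives the exact exponents $p$ that we obtain for the worst-case number $\varepsilon^{-p}$ of queries. The model, which assumes $\beta L>1$, is defined in Section 2.

| A query reveals | Data | Range | Exponent $p$ |
|---|---|---|---|
| total cost | $C^1$ | all $k,m$ | $k/\alpha$ |
| total cost | $C^r$, $r\ge2$ | $k<m$ | $k/\alpha$ |
| total cost | $C^r$, $r\ge2$ | $\alpha<\frac12$, $k\ge m+\frac1{1-2\alpha}$ | $\dfrac{k+m-1}{2\alpha}$ |
| trajectory | $C^r$, $r\ge1$ | all $k,m$ | $\dfrac1\alpha\max\left\{\dfrac kr,\dfrac{k+m}{r+m/\min\{k,m\}}\right\}$ |

In the first two rows, the problem has the same exponent as general Hölder optimization. In the third, each further parameter costs only half as much. The main step is Theorem 3, which bounds from below the volume of the set of parameters that perform nearly as well as any given one.

Three of our tools are adapted from earlier work. Theorem 3 uses the scheme of repeated reparametrization by which Yomdin [10] bounded volume growth. He covers a set by many charts, whereas we follow one chart and bound its Jacobian from below. Section 5 uses the determinant argument behind the eluder dimension of Russo and Van Roy [8]. It also balances the growth of the reachable set against the size of a grid, a tradeoff that Belomestny [1] uses for problems with two actions.

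Throughout, $\mathbb T^n=\Re^n/\mathbb Z^n$, vectors carry the Euclidean norm, derivatives carry the operator norm, and $e_i$ is the $i$th unit vector.

## 2 Mathematical Model

Fix positive integers $k,m,r$, a discount factor $0<\beta<1$, and $L>1/\beta$. Put

$$\alpha=\frac{\log(1/\beta)}{\log L}\in(0,1),\qquad \kappa=\min\{k,m\}.$$

A policy is named by a parameter $\theta\in\mathbb T^k$. From a known initial state $x_0\in\mathbb T^m$, it generates the states and total cost

$$x_{t+1}=F_t(x_t,\theta),\qquad J(\theta)=\sum_{t=0}^\infty\beta^tc_t(x_t,\theta).$$

For a system $f$ under a feedback rule $\pi_\theta$, one has $F_t(x,\theta)=f(x,\pi_\theta(x))$. We impose two conditions.

1. The maps $F_t$ and $c_t$ are $C^r$. Their derivatives of orders $1,\dots,r$, and $c_t$ itself, are bounded by $B$.
2. The derivative with respect to the state satisfies $\|D_xF_t\|\le L$.

Let $\mathcal P_B$ be the class of these problems. A problem is *stationary* if its data do not depend on $t$. Unless otherwise stated, $C$ denotes constants that depend only on $k,m,r,\beta,L,B$.

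**Program 1**
$$\min J(\theta)\qquad s.t.\quad\theta\in\mathbb T^k.$$

We compare it with the following problem, in which $f$ is any function satisfying $|f(\theta)-f(\theta')|\le|\theta-\theta'|^\alpha$.

**Program 2**
$$\min f(\theta)\qquad s.t.\quad\theta\in\mathbb T^k.$$

It is classical that Program 2 takes on the order of $\varepsilon^{-k/\alpha}$ evaluations [6]. Up to scaling, Program 1 is a special case of it, as in [4, 9].

**Proposition 1** *Every problem in $\mathcal P_B$ satisfies $|J(\theta)-J(\theta')|\le C|\theta-\theta'|^\alpha$.*

**Proof.** Put $h=|\theta-\theta'|$. By induction on $t$,

$$|x_t(\theta)-x_t(\theta')|\le CL^th. \tag{1}$$

Hence $|J(\theta)-J(\theta')|\le C\sum_t\beta^t\min\{1,L^th\}$. Split the sum where $L^th$ passes 1. Since $\beta L>1$, both parts are $O(h^\alpha)$. ■

The data $F_t,c_t$ are unknown to the algorithm. A *cost query* at $\theta$ returns $J(\theta)$. A *rollout* at $\theta$ returns the states $x_t$ and the period costs $c_t(x_t,\theta)$.

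For either kind of query, let $N(\varepsilon,B)$ be the least number of queries with which some adaptive, randomized algorithm finds $\theta$ satisfying $J(\theta)\le\min J+\varepsilon$, with probability at least $1/2$ on every problem in $\mathcal P_B$. The *exponent* is

$$p=\sup_B\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon,B)}{\log(1/\varepsilon)}.$$

We write $p_{\rm cost}$ and $p_{\rm roll}$ for the two cases. A rollout determines $J(\theta)$, so $p_{\rm roll}\le p_{\rm cost}$. For $k\ge m$, define

$$v=\max\left\{\frac{k+m-1}2,\ m+\alpha(k-m)\right\}. \tag{2}$$

*Pure random search* [2] evaluates $J$ at independent uniform points and returns the best one.

**Theorem 1**

*(a) If $r=1$ or $k<m$, then $p_{\rm cost}=k/\alpha$.*

*(b) If $r\ge2$, $k\ge m$ and $\alpha\le1/2$, then*

$$\frac{k+m-1}{2\alpha}\le p_{\rm cost}\le\frac v\alpha\le\frac{k+m}{2\alpha}.$$

*In particular, $p_{\rm cost}=(k+m-1)/(2\alpha)$ if also $(k-m)(1-2\alpha)\ge1$.*

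*Pure random search achieves the upper bounds in (a) and (b).*

**Theorem 2** *For all $k,m,r\ge1$,*

$$p_{\rm roll}=\frac1\alpha\max\left\{\frac kr,\ \frac{k+m}{r+m/\kappa}\right\}.$$

Our lower bounds use only stationary problems. Both theorems therefore remain true if $\mathcal P_B$ is restricted to stationary problems.

## 3 From Global Optimization Problems to Stationary Infinite Horizon Problems

Program 2 is hard because a narrow well can be hidden anywhere. In this section we build such wells from smooth stationary data.

**Lemma 1** *Suppose that we have a reference problem, $n$ problems in $\mathcal P_B$, and disjoint sets $E_1,\dots,E_n\subseteq\mathbb T^k$. Suppose that in problem $i$ we have $\min J<-\varepsilon$, and that at every $\theta\notin E_i$ we have $J(\theta)=0$ and a query gives the reference answer. Then $N(\varepsilon,B)\ge n/2-1$.*

**Proof.** Fix the random bits of an algorithm with $q$ queries, and run it on the reference problem. Its queries and its output meet at most $q+1$ of the sets $E_i$. On every other problem it behaves identically and fails. Its success probability, averaged over $i$, is thus at most $(q+1)/n$. ■

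It is convenient to work first with a *model system* $\xi_{t+1}=G(\xi_t,\theta)$ on $\Re^m$, with period cost $\gamma(\xi_t)$ and a very large expansion rate. The next lemma slows it down.

**Lemma 2** *Fix $K\ge1$ and $\alpha'>\alpha$. For all large $M$ there is $b\in[M^{-\alpha'},1)$ with the following property. Let a $C^r$ model system satisfy $\|D_\xi G\|\le KM$. Let $\xi_0$, $G$, $\gamma$ and the derivatives of $G,\gamma$ up to order $r$ be bounded by $B_0\ge1$. Then some stationary problem in $\mathcal P_B$ has*

$$J(\theta)=\sum_t b^t\gamma(\xi_t).$$

*Its rollouts are determined by the model's states and costs. Neither $B$ nor the rule that determines the rollouts depends on the model, except through $K,\alpha',M,B_0$.*

**Proof.** Choose $L'\in(1,L)$ with $\log_{L'}(1/\beta)<\alpha'$. Let $N=1+\lceil\log_{L'}(KM)\rceil$ and $b=\beta^N$. Then $b\ge M^{-\alpha'}$ for large $M$.

Put $G_0=(L')^{1-N}G$, and $G_j(\xi)=L'\xi$ for $1\le j<N$. These maps are $L'$-Lipschitz in $\xi$. Applied in order, they compose to $G$, and the intermediate points stay in the ball $|\xi|\le B_0$.

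Choose a smooth, compactly supported $\chi:\Re^m\to[0,1]$ that equals 1 on this ball and satisfies

$$(L'+1)(|\xi|+B_0)\,|\nabla\chi(\xi)|\le L-L'.$$

This is possible because $\int_0^\infty ds/(s+B_0)=\infty$. The maps $\tilde G_j(\xi)=\xi+\chi(\xi)(G_j(\xi)-\xi)$ are then $L$-Lipschitz, and they equal the identity outside the support of $\chi$.

Take $s>0$ so small that the sets $je_1/N+s\operatorname{supp}\chi$, for $0\le j<N$, embed disjointly in $\mathbb T^m$. On them define

$$F(je_1/N+s\xi,\theta)=(j+1)e_1/N+s\tilde G_j(\xi,\theta),$$

and elsewhere put $F(x,\theta)=x+e_1/N$. Let $c(s\xi,\theta)=\chi(\xi)\gamma(\xi)$ on the set with $j=0$, and $c=0$ elsewhere. Start at $x_0=s\xi_0$. Then $x_{tN}=s\xi_t$, and the other periods cost nothing. ■

Below, $\zeta$ is a smooth function with values in $[0,1]$, supported in the open unit ball of the relevant space, with $\zeta(0)=1$.

**Proposition 2** *Let $\ell=\min\{k,m-1\}$. Then $p_{\rm cost}\ge(k+\ell)/(2\alpha)$ and $p_{\rm roll}\ge k/(r\alpha)$.*

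**Proof.** Fix $\alpha'>\alpha$ and a large $M$. Let $\sigma$ be smooth, odd and bounded, with $0\le\sigma'\le1$ and $\sigma(s)=s$ for $|s|\le2$. Given $u:\mathbb T^k\to\Re^m$, use the model

$$\xi_0=0,\qquad G_i(\xi,\theta)=\sigma(M\xi_i+u_i(\theta)),\quad i=1,\dots,m.$$

Let $\gamma\le0$ be smooth and compactly supported in

$$\{\xi:\ 0<\xi_m<2,\ \ |\xi_i|<\xi_m\text{ for }i<m\},$$

with $\gamma(se_m)=-1$ for $1/(2M)\le s\le1$. Apply Lemma 2.

Each coordinate of $\xi_t$ is monotone in $t$. If $\gamma(\xi_t)\ne0$, no coordinate has yet left the linear range of $\sigma$. In that case $\xi_t=S_tu(\theta)$, where $S_t=1+M+\dots+M^{t-1}$. Therefore

$$J(\theta)=0\quad\text{unless}\quad u_m(\theta)>0\ \text{ and }\ |u_i(\theta)|<u_m(\theta)\text{ for all }i<m. \tag{3}$$

Now let $\delta=M^{-T}$ with $T$ a large integer, and suppose $u(\theta)=\delta e_m$. We have $S_{t+1}\le2MS_t$ for $t\ge1$, and $\delta S_T\ge1/M$. So $\delta S_t\in[1/(2M),1]$ for some $t\le T$, and

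$$J(\theta)\le-b^T\le-\delta^{\alpha'}. \tag{4}$$

For the first bound, choose a center $\theta^*$ and set

$$u_i=\sin2\pi(\theta_i-\theta_i^*)\quad(i\le\ell),\qquad u_i=0\quad(\ell<i<m),$$

$$u_m=\delta-\sum_{i=1}^k\sin^2\pi(\theta_i-\theta_i^*).$$

The bound $B$ does not depend on $\delta$ or $\theta^*$, and (4) holds at $\theta^*$. By (3), $J$ vanishes outside a box centered at $\theta^*$. This box has $\ell$ sides of length $\delta/2$ and $k-\ell$ sides of length $\sqrt\delta$. The torus contains on the order of $\delta^{-(k+\ell)/2}$ disjoint boxes of this shape. Lemma 1, with zero costs as the reference and $\varepsilon=\delta^{\alpha'}/2$, gives $p_{\rm cost}\ge(k+\ell)/(2\alpha')$.

For the second bound, let $\rho=\delta^{1/r}$ and $u=\rho^r\zeta((\theta-\theta^*)/\rho)e_m$. The $C^r$ norm of $u$ is bounded independently of $\rho$. Outside the ball of radius $\rho$ about $\theta^*$, the rollout is the one for $u=0$. There are on the order of $\delta^{-k/r}$ disjoint balls, so $p_{\rm roll}\ge k/(r\alpha')$. Let $\alpha'\downarrow\alpha$ in both bounds. ■

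The next construction uses a horseshoe to spread the trajectories over the state space before they reach the hidden well.

**Proposition 3** $p_{\rm roll}\ge\dfrac{k+m}{\alpha(r+m/\kappa)}$.

**Proof.** Fix $\alpha'>\alpha$. Let $n=m-\kappa$, and write points of $[0,1]^m$ as $(y,z)\in[0,1]^\kappa\times[0,1]^n$. If $n\ge1$, let $M$ be a large $n$th power, put $W=M^{\kappa/n}$, and fix a bijection

$$\omega:\{0,\dots,M-1\}^\kappa\to\{0,\dots,W-1\}^n.$$

If $n=0$, let $M$ be a large integer and omit $z$ throughout.

*The reference system.* Call $d\in\{0,\dots,M-1\}^\kappa$ a *digit*, and call $d=(M,\dots,M)$ the *exit*. Let $Y_d=(2d+[0,1]^\kappa)/(2M+2)$. On $Y_d\times[0,1]^n$ define

$$A_d(y,z)=\begin{cases}\big((2M+2)y-2d,\ (z+2\omega(d))/(2W)\big)&\text{for a digit},\\ \big((2M+2)y-2d,\ z\big)&\text{for the exit}.\end{cases}$$

Place two copies of the cube in $\Re^m$, namely $S=[0,1]^m-6e_1$ and $P=[0,1]^m-4e_1$. Regard each $A_d$ as an affine map defined on its box in $S$. It takes values in $S$ for a digit and in $P$ for the exit. Start at $\xi_0=-8e_1$, and put

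$$G(\xi,\theta)=h(\xi_1)e_1+\chi_*(\xi)I(\theta)+\sum_d\chi_d(\xi)A_d(\xi).$$

The ingredients are smooth and are chosen as follows.

- The function $h$ is supported in $[-2,2]$, with $h(s)=Ms$ on $[0,1]$, $h(s)\le0$ for $s\le0$, and $h'=O(M)$.
- The cutoff $\chi_*$ equals 1 at $\xi_0$ and is supported within distance $1/2$ of it.
- The map $I$ has negative first coordinate. For $\theta\in[0,1/2]^k$, $I(\theta)$ is the point of $S$ with $y=2(\theta_1,\dots,\theta_\kappa)$ and $z=0$.
- The cutoff $\chi_d$ equals 1 on the box of $A_d$, is supported within distance $1/(6M+6)$ of it, and has gradient $O(M)$.

All cutoffs take values in $[0,1]$, and their supports are disjoint. On the support of $\chi_d$, the map $A_d$ is bounded independently of $M$ and has negative first coordinate. Hence $\|D_\xi G\|\le KM$ with $K$ independent of $M$, and the half-space $\xi_1\le0$ is invariant.

Let $\gamma\le0$ be a smooth function of $\xi_1$, compactly supported in $(0,\infty)$ and equal to $-1$ on $[1/M,1]$. The reference system has $J=0$. Also, $G$ vanishes at the origin and on the slab $-4.5<\xi_1<-2.5$. A reference trajectory therefore visits this slab at most once.

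*Separated targets.* Let $\tau$ be a multiple of $\kappa$, and put $\tau'=\tau n/\kappa$. A *label* consists of:

- a word of $\tau+\tau'$ digits;
- a point $y^*\in[0,1)^\kappa$ with coordinates in $M^{-\tau}\mathbb Z$;
- values $\theta_{\kappa+1},\dots,\theta_k\in[0,1/2)$ lying in $\frac12M^{-\tau}\mathbb Z$.

There are $M^{(k+m)\tau}$ labels. Each $A_d$ maps $Y_d$ onto $[0,1]^\kappa$ in the variable $y$. So each label determines a parameter $\theta^*$ whose trajectory follows the word, takes the exit, and arrives at a point $\xi^*\in P$ with $y$-coordinate $y^*$. It arrives at time $2+\tau m/\kappa$.

Compare two labels. If their first $\tau$ digits differ, their parameters differ by at least $(2M+2)^{-\tau}/2$. If their last $\tau'$ digits differ, their final $z$-coordinates differ by at least $(2W)^{-\tau'}\ge(2^mM)^{-\tau}$. Otherwise one of their grid coordinates differs by at least $M^{-\tau}/2$. Thus the points $(\xi^*,\theta^*)$ are at least $2\rho$ apart, where $\rho=(2^{m+4}M)^{-\tau}$.

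*The wells.* For each label, add to $G$ the term

$$\rho^r\,\zeta\big((\xi-\xi^*,\theta-\theta^*)/\rho\big)\,e_1.$$

After enlarging $K$ by a constant, Lemma 2 applies with $B$ independent of $\tau$ and of the label.

For each label, let $E$ be the set of parameters whose reference trajectory meets the support of its added term. These sets are disjoint, since the supports are disjoint and lie in the slab. Outside $E$ the rollout is the reference rollout.

At $\theta^*$ the trajectory moves from $\xi^*$ to $\rho^re_1$. It is then multiplied by $M$ in each period until its first coordinate enters $[1/M,1]$. This happens by time

$$T=3+\tau\left(\frac m\kappa+r+r(m+4)\log_M2\right),$$

so $\min J\le-M^{-\alpha'T}$. Apply Lemma 1 and let $\tau\to\infty$. Then let $M\to\infty$ and $\alpha'\downarrow\alpha$. ■

## 4 From Smooth Infinite Horizon Problems to Random Search

We now show that the wells of Proposition 2 are essentially the narrowest that $C^2$ data can produce when $k$ is large.

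Let $\mathbb B$ be the closed unit ball of $\Re^k$. For a $C^2$ map $g$ on $\mathbb B$, write

$$[g]=\max\{\sup\|Dg\|,\ \sup\|D^2g\|\}.$$

Theorem 3 rests on the following lemma. It shrinks the domain of $g$ enough to reduce $[g]$ by a prescribed factor, while keeping much of the volume.

**Lemma 3** *Let $k\ge m$, $\alpha\le1/2$ and $0<\delta\le1$, and let $v$ be given by (2). If $g:\mathbb B\to\Re^m$ has $[g]\le1$, there is an injective $C^2$ map $\psi:\mathbb B\to\mathbb B$ with $\psi(0)=0$ and*

$$[\psi]\le\tfrac12\delta^\alpha,\qquad[g\circ\psi]\le\delta,\qquad|\det D\psi|\ge6^{-k}\delta^v.$$

**Proof.** After orthogonal changes of coordinates,

$$Dg(0)u=(\lambda_1u_1,\dots,\lambda_mu_m),\qquad1\ge\lambda_1\ge\dots\ge\lambda_m=:\lambda\ge0.$$

*Case 1: $\lambda\le\sqrt\delta$.* Let $\psi$ be the diagonal linear map whose first $m-1$ entries are $\delta/2$ and whose other entries are $\sqrt\delta/2$. Then $[\psi]\le\sqrt\delta/2\le\delta^\alpha/2$.

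The derivative of $g\circ\psi$ at 0 has norm at most $\delta/2$, and its second derivative has norm at most $\delta/4$ everywhere. Hence $[g\circ\psi]\le\delta$. Finally, $\det\psi=2^{-k}\delta^{(k+m-1)/2}$.

*Case 2: $\lambda>\sqrt\delta$.* Define

$$H(u)=\left(\frac{g_1(u)-g_1(0)}{\lambda_1},\dots,\frac{g_m(u)-g_m(0)}{\lambda_m},\ u_{m+1},\dots,u_k\right).$$

Then $DH(0)$ is the identity and $\|D^2H\|\le1/\lambda$. On the ball $|u|\le\lambda/2$, therefore, $DH$ is within $1/2$ of the identity. By the contraction principle, $H$ has an inverse on the ball of radius $\lambda/4$. It satisfies

$$\|DH^{-1}\|\le2,\qquad\|D^2H^{-1}\|\le8/\lambda,\qquad|\det DH^{-1}|\ge(2/3)^k.$$

Put $R=\min\{\lambda,\delta^\alpha\}$, and let

$$\Delta=\tfrac14\operatorname{diag}(\delta/\lambda_1,\dots,\delta/\lambda_m,R,\dots,R),\qquad\psi=H^{-1}\circ\Delta.$$

Since $\delta/\lambda_i<\sqrt\delta\le R$, we have $\|\Delta\|\le R/4\le\lambda/4$. So $\psi$ is well defined, with

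$$\|D\psi\|\le R/2,\qquad\|D^2\psi\|\le R^2/(2\lambda)\le R/2.$$

Moreover $g(\psi(u))=g(0)+\frac\delta4(u_1,\dots,u_m)$, which gives $[g\circ\psi]\le\delta$.

Since $\lambda_1\cdots\lambda_m\le\lambda$,

$$|\det D\psi|\ge6^{-k}\,\delta^mR^{k-m}/\lambda.$$

If $R=\delta^\alpha$ or $k=m$, this is at least $6^{-k}\delta^{m+\alpha(k-m)}$. Otherwise $R=\lambda$ and $k\ge m+1$. The bound is then $6^{-k}\delta^m\lambda^{k-m-1}\ge6^{-k}\delta^{(k+m-1)/2}$. ■

**Theorem 3** *Let $r\ge2$, $k\ge m$ and $\alpha\le1/2$. For every $\eta>0$ and every $B$ there is $c>0$ such that, for every problem in $\mathcal P_B$, every $\theta^*\in\mathbb T^k$ and every $0<\varepsilon<1$,*

$$\operatorname{vol}\{\theta:\ |J(\theta)-J(\theta^*)|\le\varepsilon\}\ \ge\ c\,\varepsilon^{v/\alpha+\eta}.$$

**Proof.** Lift the data to $\Re^m\times\Re^k$. We group time into blocks of $N$ periods and put $\delta=1/(2L^N)$. Then $\delta^\alpha\le\beta^N$ and $\delta^v=2^{-v}\beta^{Nv/\alpha}$. Fix $N$ so large that

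$$6^{-k}\delta^v\ge\beta^{N(v/\alpha+\eta/2)}. \tag{5}$$

Let $\Phi_j(x,\theta)$ be the state at time $(j+1)N$ when the state at time $jN$ is $x$. Then $\|D_x\Phi_j\|\le L^N$. A constant $C_N\ge1$, independent of $j$, bounds the first and second derivatives of $\Phi_j$. We take it also to bound the Lipschitz constant in $(x,\theta)$ of the cost of block $j$, discounted to time $jN$. Put $s=1/(5C_N)$.

We construct injective maps $\Psi_j:\mathbb B\to\Re^k$ with $\Psi_j(0)=\theta^*$. Writing $X_j=x_{jN}\circ\Psi_j$, they will satisfy

$$[\Psi_j]\le s^2,\qquad[X_j]\le s. \tag{6}$$

Start with $\Psi_0(u)=\theta^*+s^2u$, for which $X_0$ is constant.

Given (6), the map $g=\Phi_j(X_j,\Psi_j)=x_{(j+1)N}\circ\Psi_j$ satisfies, by the chain rule,

$$[g]\le L^Ns+C_Ns^2+C_N(s+s^2)^2\le L^Ns+5C_Ns^2\le s/\delta.$$

Apply Lemma 3 to $(\delta/s)g$, call the result $\psi_{j+1}$, and set $\Psi_{j+1}=\Psi_j\circ\psi_{j+1}$. Then $[X_{j+1}]=[g\circ\psi_{j+1}]\le s$. Also, because $[\psi_{j+1}]\le1/2$,

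$$[\Psi_{j+1}]\le[\Psi_j]\big([\psi_{j+1}]+[\psi_{j+1}]^2\big)\le s^2.$$

This completes the induction.

Consider the set $\Psi_n(\mathbb B)$. It lies within distance $s^2<1/2$ of $\theta^*$, so it projects injectively to the torus. By Lemma 3 and (5),

$$\operatorname{vol}\Psi_n(\mathbb B)\ge\operatorname{vol}(\mathbb B)\,s^{2k}\,\beta^{nN(v/\alpha+\eta/2)}. \tag{7}$$

Let $\theta\in\Psi_n(\mathbb B)$ and $j<n$. Each $\psi_i$ fixes 0 and contracts distances by at least the factor $\beta^N$. Hence $\theta=\Psi_j(u)$ for some $u$ with $|u|\le\beta^{N(n-j)}$. By (6),

$$|x_{jN}(\theta)-x_{jN}(\theta^*)|+|\theta-\theta^*|\le\beta^{N(n-j)}.$$

Block $j$ therefore contributes at most $\beta^{jN}C_N\beta^{N(n-j)}=C_N\beta^{nN}$ to $|J(\theta)-J(\theta^*)|$. Adding the blocks and the tail gives

$$|J(\theta)-J(\theta^*)|\le\left(nC_N+\frac{2B}{1-\beta}\right)\beta^{nN}.$$

Take the least $n\ge1$ for which the right side is at most $\varepsilon$. Then $\beta^{nN}\ge c'\varepsilon/\log(2/\varepsilon)$ for a constant $c'>0$, and (7) proves the theorem. ■

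**Proof of Theorem 1.** If the $\varepsilon$-optimal set has volume at least $V$, pure random search with $\lceil1/V\rceil$ points succeeds with probability at least $1-1/e$.

By Proposition 1, we may always take $V$ of order $\varepsilon^{k/\alpha}$. Under the hypotheses of (b), Theorem 3 applied at a minimizer allows $V$ of order $\varepsilon^{v/\alpha+\eta}$ for every $\eta>0$. This gives the upper bounds.

The lower bounds come from Proposition 2. For $r=1$, use $p_{\rm cost}\ge p_{\rm roll}\ge k/\alpha$. For $k<m$ we have $\ell=k$, and for $k\ge m$ we have $\ell=m-1$.

Finally, $\alpha\le1/2$ gives $v\le(k+m)/2$. The first term in (2) is the maximum exactly when $(k-m)(1-2\alpha)\ge1$. ■

## 5 Using the Observed States

It remains to prove the upper bound in Theorem 2. Fix a large integer $T$. The algorithm will use only the first $T$ transitions of each rollout.

Embed $\mathbb T^m$ in $\Re^{2m}$ by $\iota(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le m}$. For two problems $(F,c)$ and $(F',c')$ with the same initial state, a *discrepancy at time $t$* is either $c_t-c_t'$ or a component of $\iota\circ F_t-\iota\circ F'_t$. Discrepancies have $C^r$ norm at most $C$.

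**Lemma 4** *Let $x_t$ be the trajectory of $(F,c)$ at $\theta$. Suppose that for every $t<T$, every discrepancy $h$ at time $t$ satisfies $|h(x_t,\theta)|\le L^{t-T}$. Then $|J(\theta)-J'(\theta)|\le e_T$, where $e_T=C_0T^2\beta^T$ for a constant $C_0$.*

**Proof.** The distance $d_t$ between the two trajectories satisfies $d_{t+1}\le Ld_t+CL^{t-T}$. Hence $d_t\le CtL^{t-T}$, and the period costs differ by at most $CTL^{t-T}$ for $t<T$. Since $\beta L>1$, we have $\beta^tL^{t-T}\le\beta^T$. Sum over $t<T$ and add the tail. ■

**Proof of Theorem 2.** Propositions 2 and 3 give the lower bound.

*The algorithm.* Call a problem in $\mathcal P_B$ *consistent* if it agrees with all observations so far. If two consistent problems have total costs that differ by more than $2e_T$ at some $\theta$, request a rollout there and repeat. Otherwise stop, and output a minimizer for any consistent problem. The true problem is consistent, so the output is $4e_T$-optimal.

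*Charging the rollouts.* For each $t<T$, partition $\mathbb T^{m+k}$ into cubes of side

$$\rho_t=1\big/\big\lceil(ATL^{T-t})^{1/r}\big\rceil,$$

where $A$ is a large constant.

When a rollout at $\theta$ is requested, some consistent problem differs there from the true one by more than $e_T$. By Lemma 4, there are $t<T$ and a discrepancy $h$ at time $t$ with

$$|h(x_t,\theta)|>L^{t-T}\ge AT\rho_t^r.$$

By consistency, $h$ vanishes at every point previously observed at time $t$. Charge the rollout to $t$ and to the cube containing $(x_t,\theta)$.

*Each cube is charged $O(T)$ times.* Fix $t$ and a cube with center $z_0$, and write $\rho=\rho_t$. Let $z_1,\dots,z_n$ be the points charged to it, with discrepancies $h_1,\dots,h_n$. Let $\phi(z)$ be the vector of all monomials of degree less than $r$ in $(z-z_0)/\rho$, and let $d$ be its dimension. By Taylor's theorem, on this cube

$$|h_j(z)-\langle w_j,\phi(z)\rangle|\le C\rho^r\qquad\text{for some }w_j\text{ with }|w_j|\le C.$$

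Put $V_j=\rho^{2r}I+\sum_{i<j}\phi(z_i)\phi(z_i)^{\top}$. Since $h_j(z_i)=0$ for $i<j$, we have $w_j^{\top}V_jw_j\le Cj\rho^{2r}$. On the other hand, $|\langle w_j,\phi(z_j)\rangle|\ge AT\rho^r/2$ when $A$ is large. The Cauchy–Schwarz inequality then gives

$$\phi(z_j)^{\top}V_j^{-1}\phi(z_j)\ge\frac{A^2T^2}{4Cj}\ge1\qquad\text{for }j\le n':=\min\{n,T^2\},$$

again for large $A$. Thus $\det V_{j+1}\ge2\det V_j$ for $j\le n'$, and

$$2^{n'}\le(1+Cn'\rho^{-2r})^d\le e^{CT}.$$

For large $T$ this forces $n'<T^2$, so $n=n'\le CT$.

*Counting the cubes.* By (1), the map $\theta\mapsto x_t(\theta)$ is $CL^t$-Lipschitz. Take a parameter cube of side $\rho_t$. Subdividing it into $\lceil L^t\rceil^k$ pieces shows that its image meets at most $CL^{kt}$ state cubes. The diameter of the image gives the bound $CL^{mt}$, and there are only $\rho_t^{-m}$ state cubes in all. So the number of cubes that can be charged at time $t$ is at most

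$$C\rho_t^{-k}\min\{L^{\kappa t},\rho_t^{-m}\}\le CT^{k+m}L^{\varphi(t)},$$

where

$$\varphi(t)=\frac{k(T-t)}r+\min\left\{\kappa t,\ \frac{m(T-t)}r\right\}.$$

This function is piecewise linear, with one break at $t=mT/(\kappa r+m)$, and it decreases after the break. Its maximum is attained at 0 or at the break, and equals $qT$ with

$$q=\max\left\{\frac kr,\ \frac{k+m}{r+m/\kappa}\right\}.$$

The algorithm therefore stops after at most $CT^{k+m+2}L^{qT}$ rollouts. Choose the least large $T$ with $4e_T\le\varepsilon$. Since $L^{qT}=\beta^{-qT/\alpha}$, the number of rollouts is at most $\varepsilon^{-q/\alpha}$ times a power of $\log(1/\varepsilon)$. ■

## 6 Discussion

The equivalence with Hölder optimization survives stationarity, but it does not always survive smoothness. In every case that we have determined, stationary problems have the same exponent as nonstationary ones. Yet for $r\ge2$, $\alpha\le1/2$ and $k>m$ we have $v<k$. Theorem 3 then shows that even the cusp $|\theta|^\alpha$ is not the total cost of any problem in any $\mathcal P_B$, because its $\varepsilon$-optimal set has volume of order $\varepsilon^{k/\alpha}$.

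**Example 1** *Let $m=1$, $k=3$ and $\alpha=1/4$. Program 2 has exponent 12, and so does Program 1 with $C^1$ data. With $C^2$ data, pure random search has exponent 6. No method based on total costs does better, whatever the value of $r$. With rollouts and $r\ge3$, the exponent is $16/(r+1)$, which tends to 0 as $r$ grows.*

Reducing an infinite horizon problem to its objective function can thus discard valuable information. Derivatives of the objective do not restore it. In the first construction of Proposition 2, $J$ vanishes near every point outside a closed box. That lower bound therefore holds even if a query returns all derivatives of $J$ that exist at the query point.

The results have the following limits.

- For cost queries with $r\ge2$, $k\ge m$ and $\alpha\le1/2$, a gap of at most $1/(2\alpha)$ remains when $(k-m)(1-2\alpha)<1$.
- For cost queries with $r\ge2$, $k\ge m$ and $\alpha>1/2$, we have only $(k+m-1)/(2\alpha)\le p_{\rm cost}\le k/\alpha$.
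- The lower bounds range over all closed-loop maps $F(x,\theta)$, and a particular family of feedback rules may be easier.
- The torus excludes optima on a boundary of the parameter set.
- Theorem 2 counts rollouts and does not bound the computation between them. Theorem 1 has no such caveat, since each evaluation in pure random search can be truncated after $O(\log(1/\varepsilon))$ periods.

## References

[1] Denis Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[2] Samuel H. Brooks. A discussion of random methods for seeking maxima. *Operations Research*, 6:244–251, 1958.

[3] Kenji Kawaguchi, Yu Maruyama, and Xiaoyu Zheng. Global continuous optimization with error bound and fast convergence. *Journal of Artificial Intelligence Research*, 56:153–195, 2016.

[4] Seksan Kiatsupaibul and Robert L. Smith. Equivalence of infinite horizon optimization problems and global optimization problems. Manuscript, University of Michigan, 2002.

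[5] Seksan Kiatsupaibul, Robert L. Smith, and Zelda B. Zabinsky. Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. *Journal of Global Optimization*, 66:711–727, 2016.

[6] Erich Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer, 1988.

[7] Paavo Parmas, Carl Edward Rasmussen, Jan Peters, and Kenji Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. In *International Conference on Machine Learning*, 2018.

[8] Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

[9] Tao Wang, Sylvia Herbert, and Sicun Gao. Fractal landscapes in policy optimization. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2310.15418.

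[10] Yosef Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57:285–300, 1987.
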